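# A Randomized Strongly Polynomial Algorithm for Linear Programs With Two Nonzeros per Column, Nearly Linear in the Number of Columns

Claude

*Autonomous unpublished manuscript*

*Adler and Cosares gave an $O(m^3n\log n)$ algorithm for linear programs whose $m\times n$ matrix is pre-Leontief with at most two nonzeros per column and whose right-hand side is nonnegative. We remove both sign conditions. A Las Vegas algorithm reduces any program with at most two nonzeros per column to an expected $\tilde O(m^3)$ instances of their problem, and runs in expected strongly polynomial time $\tilde O(m^4n+m^{9/2}n^{3/4})$. This improves the interior point bounds for the class by a polynomial factor when $n\ge m^{1+\epsilon}$. If the right-hand side has $k\le m^{1/3}$ nonzeros, the expected time is $\tilde O(k^2m^2n)$.*

We study a linear program (LP) together with its dual:

**Problem P.** Minimize $c^Tx$ subject to $Ax=b$, $x\ge0$.

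**Problem D.** Maximize $b^Ty$ subject to $A^Ty\le c$.

Here $A\in\mathbb R^{m\times n}$, $m\le n$, and every column of $A$ has at most two nonzero entries. Time is measured in arithmetic operations and comparisons, and $\tilde O$ hides powers of $\log n$. An algorithm is *strongly polynomial* if its time is polynomial in $m$ and $n$ and, on rational data, the numbers it generates have polynomial length. Our randomized algorithms always return a correct answer.

Adler and Cosares (1991) solved **P** and **D** in $O(m^3n\log n)$ time when $b\ge0$ and $A$ is *pre-Leontief*, that is, has at most one positive entry per column. In network terms, their theorem covers generalized transshipment with demands but no supplies. Dadush, Koh, Natura, Olver and Végh (2024) removed the two conditions by an interior point method. The resulting bounds grow faster than $n^4$, while the bound of Adler and Cosares is nearly linear in $n$.

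We remove the conditions and keep the nearly linear dependence on $n$. For arbitrary signs, Theorem 1 gives expected time
$$\tilde O(m^4n+m^{9/2}n^{3/4}).$$
For $n=m^2$ this is $\tilde O(m^6)$, against about $m^{9.5}$ for the interior point methods. If $b$ has $k\le m^{1/3}$ nonzero entries, Theorem 2 gives expected time $\tilde O(k^2m^2n)$.

Section 1 collects the tools and reviews earlier work. Section 2 develops the algorithms, and Section 3 discusses their limits.

## 1. PRELIMINARIES

### 1.1. Notation

Write $a_j$ for the $j$th column of $A$ and $s_j(y)=c_j-a_j^Ty$ for its slack. The $i$th unit vector is $e_i$, and $w\circ z$ is the componentwise product. The *range* of a vector $d$ over a set $K$ is
$$\Delta_K(d)=\max_{y\in K}d^Ty-\min_{y\in K}d^Ty .$$

*Multipliers* for a system of inequalities are nonnegative weights on its members. They *represent* $d$ if the weighted sum of the left-hand sides is $d^Ty$. Their *slack* at $y$ is the weighted sum of the slacks.

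A feasible $x$ is *basic* if the columns in its support are independent. When **D** is feasible, any feasible $x$ can be made basic in $O(mn)$ time without raising its cost. One cancels at most $n$ linear dependencies, each found in $O(m)$ time on a spanning forest (see Wayne 2002).

### 1.2. Monotone Systems

A system is *monotone* if each inequality has at most one positive and at most one negative coefficient. Its solutions are closed under componentwise maximum and minimum. A nonempty bounded solution set, which we call a *monotone polytope*, therefore has a greatest element $y^{\max}$ and a least element $y^{\min}$.

An inequality in two variables can be written $y_u\le f(y_v)$, with $f$ affine and of positive slope. We regard it as an arc $(u,v)$ and call the slope its *gain*. A walk has the composed function, and its gain is the product of the gains of its arcs. The next fact goes back to Shostak (1981), and its second part underlies Lemma 1 of Adler and Cosares.

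**Proposition 1.** *In a monotone polytope, arcs tight at $y^{\max}$ lead from every node either to a node with a tight upper bound or to a tight cycle of gain less than 1. Given $y^{\max}$ and $d\ge0$, multipliers on tight inequalities that represent $d$ can be found in $O(mn)$ time. The latter also holds for $y^{\min}$ and $d\le0$.*

**Proof.** Take a strongly connected component of the tight arcs that no tight arc leaves. If it has no cycle of gain less than 1, multiplicative shortest path labels give a vector $z$, positive on the component and zero elsewhere, with $z_u\le\gamma z_v$ on each tight arc of gain $\gamma$. Unless the component has a tight upper bound, $y^{\max}+\epsilon z$ is then feasible for small $\epsilon>0$, which is impossible.

The Bellman–Ford method finds the cycles. Sending $d$ along the paths and around the cycles gives the multipliers. For $y^{\min}$, replace $y$ by $-y$. ∎

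A *call* takes a monotone system with $m$ variables, $O(n)$ inequalities and a bounded solution set. It reports infeasibility or returns $y^{\max}$ and $y^{\min}$. This is the problem of Adler and Cosares with $b=\pm(1,\dots,1)$. Faster methods were found by Cohen and Megiddo (1994), by Hochbaum and Naor (1994), and by Karczmarz (2022, Corollary 1.2), whose result we use.

**Proposition 2.** *A Las Vegas strongly polynomial algorithm answers a call in expected time $\tilde O(mn+m^{3/2}n^{3/4})$.*

### 1.3. Parameterized Searching

Suppose a test declares each number $\lambda$ to *pass* or *fail*, not necessarily monotonically. A *bracket* is an open interval $(\lambda_1,\lambda_2)$ such that $\lambda_1$ fails and $\lambda_2$ passes. By testing medians, $O(\log N)$ tests shrink a bracket until it avoids $N$ given numbers.

The following proposition combines the search of Megiddo (1983), the location test of Aspvall and Shiloach (1980), and the path doubling of Cohen and Megiddo. We prove it in the form needed here.

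**Proposition 3.** *Let $K(\lambda)$ be bounded and defined by $O(n)$ monotone inequalities with fixed left-hand sides and right-hand sides affine in $\lambda$. With $\tilde O(m)$ tests and $\tilde O(m^2n)$ further time, a bracket can be shrunk so that either $K(\lambda)$ is empty throughout it, or $K(\lambda)$ is nonempty throughout it and $y^{\max},y^{\min}$ are known affine functions of $\lambda$.*

**Proof.** We first compute $y^{\max}$ for a fixed feasible system.

*Deciding whether $y_v^{\max}\ge\xi$.* Label $v$ with $\xi$ and the other nodes with $-\infty$. In each of $m$ passes, raise the label of each node $l$ to the largest value of $f^{-1}(\text{label of }u)$ over arcs $(u,l)$, using the labels of the previous pass.

A label raised in pass $m$ traces back through $m$ arcs. That walk contains a closed walk $C$ along which the label of some node $l$ rose from $t$ to $t'$. Thus $f_C(t')=t<t'$, whereas $f_C(y_l^{\max})\ge y_l^{\max}$. Pick one such $C$ for each label raised in pass $m$. Answer "no" exactly when a label exceeds an upper bound on its node or a picked walk has gain less than 1.

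If $\xi\le y_v^{\max}$, no label exceeds $y^{\max}$. All picked walks then have gain greater than 1, and the answer is correct.

Suppose $\xi>y_v^{\max}$, and call a label *high* if it exceeds $y^{\max}$. Only high labels produce high labels. If pass $m$ produces a high label, its picked walk has $t'>y_l^{\max}$, so its gain is less than 1. Otherwise, along each tight arc of gain $\gamma$ that leaves a high node, the excess of the label over $y^{\max}$ is multiplied by at least $1/\gamma$. The tight arcs from $v$ then cannot reach a cycle of gain less than 1. By Proposition 1 they reach a tight upper bound, which is exceeded.

*Doubling.* For each ordered pair $(u,v)$, keep the function $f_{uv}$ of at most one walk from $u$ to $v$. At level 0 the candidates are the arcs. At each later level they are the old $f_{uv}$ and all $f_{ul}\circ f_{lv}$. Keep the candidate that is least at $y_v^{\max}$, breaking ties by least slope.

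Every candidate has $f(y_v^{\max})\ge y_u^{\max}$. By induction, if a tight walk from $u$ to $v$ has between 1 and $2^i$ arcs, then after level $i$ we have $f_{uv}(y_v^{\max})=y_u^{\max}$, and the slope of $f_{uv}$ is at most the gain of that walk.

After $\lceil\log_2m\rceil$ levels, let $B_l$ be the least of the given upper bounds on $y_l$ and, if $f_{ll}$ has slope less than 1, its fixed point. By Proposition 1, $y_u^{\max}$ is the least of $B_u$ and the numbers $f_{ul}(B_l)$.

Candidates are chosen by tournaments. Comparing two of different slopes means comparing $y_v^{\max}$ with their crossing point. In each tournament round, for all $v$ in parallel, we sort the crossing points with a sorting network and do a binary search with the procedure above. Finally we check that the output is feasible. This check fails exactly when the system is infeasible.

The computation takes $\tilde O(m^2n)$ time. Its comparisons that involve the right-hand sides fall into $\tilde O(m)$ parallel rounds, and each is linear in those sides. Run it, and its counterpart for $y^{\min}$, with $\lambda$ symbolic. In each round, shrink the bracket to avoid the roots of the comparisons. ∎

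The proof also shows that a call can be answered deterministically in $\tilde O(m^2n)$ time.

### 1.4. The Generalized Transshipment Problem

When the system in **D** is monotone, **P** is the generalized transshipment problem. Wayne (2002) gave a combinatorial algorithm for it that is polynomial but not strongly polynomial.

Dadush et al. (2024) bounded the *straight line complexity* of each variable by $\tilde O(mn)$. The interior point method of Allamigeon et al. (2025) then takes $\tilde O(mn^{5/2})$ iterations. Initialization and number lengths are treated in Dadush, Koh, Natura, Olver and Végh (2026). The method of Dadush, Ma, Natura and Végh (2026) spends matrix multiplication time on each of the $\tilde O(mn^2)$ segments of the central path. Even if that time is charged at the exponent $9/4$ of OpenAI (2026), the total is about $mn^{17/4}$. Our bound is smaller by at least $(n/m)^{13/4}$, up to logarithms.

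General LP has recently been shown to be strongly polynomial, with much larger exponents. See Li, Tang and Fang (2026), who improve the first such algorithm, due to OpenAI, and reach exponent 50. For $b$ with a fixed number $k$ of nonzeros one can also nest parameterized searches, as in Norton, Plotkin and Tardos (1992), at a cost exponential in $k$.

Our analysis does not use straight line complexity, but it borrows several ideas:

- The largest slacks over level sets form the dual half of the *max central path* of Allamigeon et al. Dadush, Kober and Koh (2026) relate that path to circuit augmentation.
- Our measure of progress is a dual counterpart of the *trapped variables* in the circuit diameter bound of Natura (2026).
- We sample columns by a variant of the reweighting method of Clarkson (1995).
- Lemma 1 is similar in spirit to the scaling by which Daitch and Spielman (2008) make the linear systems of generalized flows diagonally dominant.

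## 2. STRONGLY POLYNOMIAL ALGORITHMS

The algorithm guesses a set of columns that carry the significant flow. It then forces the slacks of those columns toward zero in one long step. We show that such a step either discards a guessed column or increases a determinant, and we use sampling to limit the number of wrong guesses.

### 2.1. An Ordinary Network for a Monotone Polytope

Let $K=\{y:a_j^Ty\le c_j\text{ for all }j\}$ be any monotone polytope with $O(n)$ inequalities. Put
$$y^\circ=\tfrac12(y^{\max}+y^{\min}),\qquad w=\tfrac12(y^{\max}-y^{\min}),\qquad s_j^\circ=s_j(y^\circ).$$
Write $w\circ a_j=p_je_u-q_je_v$ with $p_j,q_j\ge0$. Since $y^\circ\pm w\in K$, we have $s_j^\circ\ge|p_j-q_j|$.

Build a network without gains on nodes $0,1,\dots,m$. If $\min(p_j,q_j)>0$, call this number $\kappa_j$ and represent inequality $j$ by the arc $(u,v)$. Otherwise put $\kappa_j=1$ and represent it by a loop at node 0. Its length is $\ell_j=s_j^\circ/\kappa_j$. Add *root arcs* $(i,0)$ and $(0,i)$ of length 1. With $e_0=0$, the arc $(u,v)$ of inequality $j$ satisfies
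$$\|w\circ a_j-\kappa_j(e_u-e_v)\|_1\le s_j^\circ. \tag{1}$$
Let $Z$ be the set of $z$ with $z_0=0$ and $z_u-z_v\le\ell$ for every arc $(u,v)$ of length $\ell$.

**Lemma 1.** *We have $y^\circ+\frac12w\circ Z\subseteq K\subseteq y^\circ+2w\circ Z$. Given $y^{\max}$ and $y^{\min}$, each of the following takes $\tilde O(mn)$ time.*

*(a) From a flow $\phi\ge0$ of cost $\Lambda$ with net outflows $w\circ d$ at nodes $1,\dots,m$, find multipliers $\eta_j\ge\phi_j/\kappa_j$ that represent $d$ and have slack at most $2\Lambda$ at $y^\circ$.*

*(b) For any $d$, find an estimate $\hat\Delta$ with $\Delta_K(d)\le\hat\Delta\le4\Delta_K(d)$, and multipliers that represent $d$ and have slack at most $5\Delta_K(d)$ everywhere on $K$.*

*(c) For all $j$, find points $y^j\in K$ with $4s_j(y^j)\ge\max_Ks_j$.*

**Proof.** If $\|z\|_\infty\le1$, then by (1) the numbers $a_j^T(w\circ z)$ and $\kappa_j(z_u-z_v)$ differ by at most $s_j^\circ$. For $z\in Z$ this gives $a_j^T(w\circ z)\le2s_j^\circ$, which is the first inclusion. Every point of $K$ is $y^\circ+w\circ z$ with $\|z\|_\infty\le1$, and then $\kappa_j(z_u-z_v)\le2s_j^\circ$. This is the second.

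(a) The multipliers $\phi_j/\kappa_j$ have slack at most $\Lambda$ at $y^\circ$. By (1), the remainder $d'=d-\sum_j(\phi_j/\kappa_j)a_j$ has $\|w\circ d'\|_1\le\Lambda$. By Proposition 1, represent its positive entries on inequalities tight at $y^{\max}$ and its negative entries on inequalities tight at $y^{\min}$. This adds exactly $\|w\circ d'\|_1$ to the slack at $y^\circ$.

(b) Take $\hat\Delta=2\Delta_Z(w\circ d)$. This needs two ordinary transshipment problems, each solvable in $\tilde O(mn)$ time (Orlin 1993). One of them gives a flow with net outflows $w\circ d$ and cost $\max_Z(w\circ d)^Tz\le2\Delta_K(d)$. Apply (a). The slack of the resulting multipliers varies by only $\Delta_K(d)$ over $K$.

(c) Maximize $-(w\circ a_j)^Tz$ over $Z$ and put $y^j=y^\circ+\frac12w\circ z$. The inclusions give the factor 4. The objective involves at most two nodes. Once all distances are known, we optimize over those nodes and node 0 subject to their mutual distances. We then extend by $z_i=\min_l(\operatorname{dist}(i,l)+z_l)$, with $l$ ranging over these nodes. ∎

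### 2.2. Reducing the Gap by a Polynomial Factor

Until Section 2.6 the problem is assumed to be *boxed*. This means that $Q=\{y:A^Ty\le c\}$ is nonempty, and that its system is monotone and includes an upper and a lower bound on each variable. The columns of these bounds supply a basic feasible $x$. By repeating columns, we may assume that $n\ge 2m$ is a power of 2 and exceeds a suitable absolute constant.

For the analysis, fix optimal solutions $x^*$ and $y^*$, with $x^*$ basic and value $z^*$. For feasible $x$ and $y$ put
$$\operatorname{gap}(x)=c^Tx-z^*=x^Ts(y^*),\qquad \operatorname{gap}(y)=z^*-b^Ty=x^{*T}s(y).$$
Then $x^Ts(y)=\operatorname{gap}(x)+\operatorname{gap}(y)$. Let $Q(g)=\{y\in Q:\operatorname{gap}(y)\le g\}$.

For basic feasible $x$ and $F\subseteq\operatorname{supp}x$, define
$$K_{x,F}(\lambda)=\{y\in Q:\ x_js_j(y)\le\lambda\ \text{ for all }j\in F\}.$$
This system is monotone. We write $(\eta,\zeta)$ for multipliers on the inequalities of $Q$ and on the added inequalities, and we omit $F$ when it is the whole support. The least $\lambda\ge0$ with $K_x(\lambda)\ne\emptyset$ is denoted $\lambda(x)$. It satisfies
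$$\lambda(x)\le\operatorname{gap}(x)\le m\lambda(x). \tag{2}$$
The left side follows by considering $y^*$, and the right side from $\operatorname{gap}(x)\le x^Ts(y)$.

The next lemma is Wayne's circuit canceling, arranged so that calls need not return certificates of infeasibility.

**Lemma 2.** *Given $\delta>0$ and a basic feasible $x$ with $\operatorname{gap}(x)\le n^{20}\delta$, we can find a basic feasible $x'$ and $y'\in Q$ with $x'^Ts(y')\le\delta$. This takes $\tilde O(m)$ calls and $\tilde O(m^2n)$ further time.*

**Proof.** If $K_x(\delta/m)$ is nonempty, return $x$ and one of its points. Otherwise, $O(\log n)$ calls find the least $\lambda$ of the form $(8/7)^i\delta/m$ for which $K=K_x(\lambda)$ is nonempty.

Since $K_x(7\lambda/8)$ is empty and $Q$ is not, Farkas' lemma gives multipliers for $K$ that represent 0, have $\sum\zeta_j=1$, and have slack less than $\lambda/8$. Multiplying each by its $\kappa_j$ gives a flow of cost less than $\lambda/8$ in the network of $K$. By (1), root arcs complete it to a circulation of cost less than $\lambda/4$.

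Call $\sum\phi_j/\kappa_j$, taken over the added inequalities, the *weight* of a flow $\phi$. Our circulation has weight 1. Hence some cycle costs less than $\lambda/4$ times its weight, and one Bellman–Ford computation finds such a cycle. Lemma 1(a) and rescaling turn it into multipliers $(\eta,\zeta)$ that represent 0, have $\sum\zeta_j=1$, and have slack less than $\lambda/2$.

The vector with entries $(1-\zeta_j)x_j+\eta_j$ is feasible. Its cost minus that of $x$ equals this slack minus $\lambda$, and so is less than $-\lambda/2$. Make it basic and repeat. By (2), each repetition multiplies the gap by at most $1-1/(2m)$, so $O(m\log n)$ repetitions suffice. ∎

### 2.3. A Long Step

Fix a basic feasible $x$ and $F\subseteq\operatorname{supp}x$. Put
$$r=b-\sum_{j\in F}x_ja_j,\qquad K(\lambda)=K_{x,F}(\lambda),\qquad \Delta(\lambda)=\Delta_{K(\lambda)}(r).$$
The values $\lambda\ge0$ with $K(\lambda)\neq\emptyset$ form a closed half-line, on which $\Delta$ is continuous and nondecreasing. We lower $\lambda$ until $K(\lambda)$ is about to vanish or the range of $r$ ceases to be negligible.

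**Lemma 3.** *Suppose $g>0$, $K(g/2)\ne\emptyset$ and $\Delta(g)\le g/40$. With $\tilde O(m)$ calls and $\tilde O(m^2n)$ further time, we can either solve **P** and **D**, or find $\lambda\in(0,g]$ and a basic feasible $x''$ such that*

*(i) $\operatorname{gap}(x'')\le2m\lambda$ and $K(\lambda)\subseteq Q(2m\lambda)$, and*

*(ii) $K(\lambda/n)=\emptyset$ or $\Delta(\lambda)\ge\lambda/n^3$.*

**Proof.** Say that $\lambda$ passes if $\lambda>0$, $K(\lambda/2)\ne\emptyset$, and the estimate of Lemma 1(b) satisfies $\hat\Delta(\lambda)\le\lambda/10$. Then $(0,g)$ is a bracket.

*Every passing value gives (i).* Lemma 1(b) gives multipliers $(\eta,\zeta)$ that represent $r$ and have slack at most $\lambda/2$ on $K(\lambda)$. At a point of $K(\lambda/2)$, each added inequality has slack at least $\lambda/2$. Hence $\sum\zeta_j\le1$, and
$$x''=\eta+\sum_{j\in F}(1-\zeta_j)x_je_j \tag{3}$$
is feasible. For every $y\in K(\lambda)$ we have $x''^Ts(y)\le\lambda/2+m\lambda$. This gives (i) once $x''$ is made basic.

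*A passing value near a failing one gives (ii).* Suppose $\lambda_1>0$ fails and $\lambda_1\le\lambda\le n\lambda_1/2$. Then either $K(\lambda/n)\subseteq K(\lambda_1/2)=\emptyset$, or $\Delta(\lambda)\ge\Delta(\lambda_1)>\lambda_1/40\ge\lambda/n^3$. So if the bracket ever has $\lambda_2\le n\lambda_1/2$, we return $\lambda_2$. Assume from now on that it stays wider than this.

*Simplifying the network.* Apply Proposition 3. Since $K(\lambda_2/2)\neq\emptyset$, the set $K(\lambda)$ is nonempty throughout the bracket, and so also at $\lambda_1$. All $w_i$ and $s_j^\circ$ are now affine in $\lambda$.

For each such function $\alpha+\beta\lambda$ with $\alpha\beta\neq0$, shrink the bracket to avoid $|\alpha/\beta|/2$ and $2|\alpha/\beta|$. The bracket is too wide to lie between these two numbers. Each function therefore stays between $1/2$ and $3/2$ times one of its two terms. For a node with $w_i\not\equiv0$, call the degree of that term, 0 or 1, the *class* of the node. A node with $w_i\equiv0$ meets only root arcs and can be ignored.

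For an arc joining the two classes, $p_j/q_j$ is within a factor 3 of $(\lambda/\lambda')^{\pm1}$ for a known $\lambda'$. Avoid $\lambda'/6$ and $6\lambda'$. Then $p_j$ and $q_j$ differ by a factor of at least 2, and $\ell_j\ge1$.

An arc within class $\tau$, or between that class and node 0, has length within a factor 3 of a *nominal length* $\alpha_j\lambda^{\nu_j}/\lambda^\tau$, where $\nu_j\in\{0,1\}$. Sort the affine functions $\alpha_j\lambda^{\nu_j}$ with a sorting network, shrinking the bracket in each round. The order of the nominal lengths in each class is now fixed. These operations use $\tilde O(1)$ tests.

*Interpolating the range.* Let $S$ be a nonempty subset of one class. Let $\theta_S^+$ be the least nominal length of an arc leaving $S$, and $\theta_S^-$ that of an arc entering it. Arcs between the classes are not counted. Both numbers are at most 1. Consider all the functions
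$$\psi(\lambda)=\theta_S^\pm(\lambda)\sum_{i\in S}r_iw_i(\lambda).$$
Each has the form $\alpha\lambda^\nu+\beta\lambda^{\nu+1}$ with $\nu\in\{-1,0,1\}$.

The vectors $\pm\frac13\theta_S^\pm\mathbf 1_S$ lie in $Z$, so Lemma 1 gives $|\psi(\lambda)|=O(\Delta(\lambda))$. Conversely, the level sets of any $z\in Z$ express it as a sum of at most $m$ vectors $\pm\theta\mathbf 1_S$. Here $\theta$ is at most the length of every arc leaving $S$ for the plus sign, and of every arc entering $S$ for the minus sign. Splitting each $S$ by class gives $\Delta(\lambda)=O(m)\max_\psi|\psi(\lambda)|$.

If $\lambda'$ and $2\lambda'$ lie in the bracket, each term of $\psi(\lambda')$ is a combination of $\psi(\lambda')$ and $\psi(2\lambda')$ with bounded coefficients. Each term is therefore $O(\Delta(2\lambda'))$. Bound the terms of degree at most 0 by letting $\lambda'\downarrow\lambda_1$, and those of degree at least 1 by letting $\lambda'\uparrow\lambda_2/2$. For an absolute constant $C$, we obtain throughout the bracket
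$$\Delta(\lambda)\le Cm\Big(\Delta(2\lambda_1)+\frac{\lambda}{\lambda_2}\Delta(\lambda_2)\Big). \tag{4}$$

*Choosing $\lambda$.* Put $\lambda=\max\{2\lambda_1,\ n^2\hat\Delta(2\lambda_1)\}$. If $\hat\Delta(\lambda_2)\ge\lambda_2/n^2$ or $\lambda\ge\lambda_2$, then $\Delta(\lambda_2)\ge\lambda_2/(4n^2)$, and we return $\lambda_2$.

Otherwise, suppose first that $\lambda>0$. By (4), $\Delta(\lambda)\le2Cm\lambda/n^2\le\lambda/40$. Also $K(\lambda/2)\supseteq K(\lambda_1)$, so $\lambda$ passes. It satisfies (ii), because either $\lambda=2\lambda_1$ or $\Delta(\lambda)\ge\lambda/(4n^2)$.

*The case $\lambda=0$.* Now $K(0)\neq\emptyset$, and (4) gives $\Delta(\epsilon)\le\epsilon/40$ for all small $\epsilon>0$. Lemma 1(c) finds the set $J\supseteq F$ of inequalities of $Q$ that are tight throughout $K(0)$. Let $y^0$ lie in the relative interior of $K(0)$, and put
$$K'=\{y:\ s_j(y)\ge0\ (j\in J),\ \ x_js_j(y)\le1\ (j\in F)\}.$$
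For $y\in K'$ and small $\epsilon$, the point $y^0+\epsilon(y-y^0)$ lies in $K(\epsilon)$. Hence $\Delta_{K'}(r)\le1/40$. In particular, $r$ is spanned by the columns in $J$. A recession direction $z$ of $K'$ has $y^0+\epsilon z\in K(0)$, so $a_j^Tz=0$ for all $j\in J$.

Keep a maximal independent set of rows of the submatrix with columns $J$, and set the other variables to zero. This turns $K'$ into a monotone polytope with the same slack vectors. Lemma 1(b) gives multipliers that represent $r$ on the kept rows, and so on all rows. Evaluating their slack at the slack vector of $y^0$ shows that $\sum\zeta_j\le1/8$.

Thus (3) is feasible and supported on $J$. It is complementary to $y^0$ and therefore optimal, as is every point of $K(0)$. ∎

### 2.4. Phases

For $g>0$ define
$$\rho_j(g)=\frac1g\max_{y\in Q(g)}s_j(y).$$
Taking convex combinations with $y^*$ shows that $\rho_j(g)$ does not decrease as $g$ decreases. It also shows that $\rho_j(g)=0$ only if $s_j$ vanishes on all of $Q$. The gap identities give
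$$x_j^*\rho_j(g)\le1,\qquad\text{and}\qquad x_j\rho_j(g)\le2\ \text{ whenever }\operatorname{gap}(x)\le g. \tag{5}$$

The algorithm keeps a basic feasible $x$, a scale $g$, and estimates $\sigma_j$ of $g\rho_j(g)$. The scale and the estimates are computed from $x$ as follows.

If $K_x(0)\neq\emptyset$, then $x$ and any point of $K_x(0)$ are optimal, and we stop. Otherwise apply Proposition 3 with the test "$K_x(\lambda)\ne\emptyset$" to the bracket $(0,x^Ts(y))$, where $y\in Q$. Its final right end is $\lambda(x)$. Put $g=n^7m\lambda(x)$, so that $\operatorname{gap}(x)\le g/n^7$.

We have $Q(g)\subseteq K_x(2g)\subseteq Q(2mg)$. Applying Lemma 1(c) to $K_x(2g)$ gives numbers $\sigma_j=4s_j(y^j)$ with
$$\rho_j(g)\le\sigma_j/g\le8m\rho_j(g). \tag{6}$$

A *phase* starts at the current scale $g_0$, with estimates $\sigma^0$ and a set $R$ of columns. The *growth* of column $j$ and its computable estimate are
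$$G_j=\frac{\rho_j(g)}{\rho_j(g_0)},\qquad \hat G_j=\frac{\sigma_j/g}{\sigma_j^0/g_0}.$$
Both are taken to be 1 if $\sigma_j^0=0$. By (6), they agree within a factor $n^2$. The phase repeats the following *step*.

1. Raise $c_j$ by $\sigma_j$ for every $j\notin R$. Apply Lemma 2 to this problem, starting from $x$ with $\delta=g/n^7$, to obtain $x'$ and $y'$. Restore the costs.
2. If $b^Ty'\ge c^Tx+g/n^7$, end the phase with a *violation*, and report $V=\{j:s_j(y')<0\}$.
3. Otherwise apply Lemma 3 to $x'$, $F=R\cap\operatorname{supp}x'$ and $g$, to obtain $\lambda$ and $x''$.
4. Apply Lemma 2 to $x''$ with $\delta=\lambda/n^{19}$, and let the result be the new $x$. Recompute $g$ and $\sigma$. Delete from $R$ all $j$ with $\hat G_j\ge n^7$.

By (5) and (6), the initial gap in item 1 is at most $g/n^7+16m^2g$, so Lemma 2 applies. It applies in item 4 by Lemma 3(i). By (2), the new scale $g^+$ satisfies
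$$g^+\le\lambda/n^{11}. \tag{7}$$
A completed step is *quiet* if it deletes no column.

**Lemma 4.** *(a) At a violation, $V\cap R=\emptyset$, and some $j\in V$ has $x_j^*\rho_j(g)\ge n^{-10}$. We call this column a* witness.

*(b) In item 3 the hypotheses of Lemma 3 hold, and its vector $r$ satisfies $\Delta_{Q(h)}(r)\le3h/n^7$ for all $h\ge g$.*

*(c) In a quiet step, $\Delta(\lambda)\ge\lambda/n^3$.*

**Proof.** (a) We have $s_j(y')\ge0$ on $R$ and $s_j(y')\ge-\sigma_j$ elsewhere. Also
$$-x^{*T}s(y')=b^Ty'-z^*\ge g/n^7.$$
Since $x^*$ is basic, some $j\in V$ has $x_j^*\sigma_j\ge g/(mn^7)$. Now use (6).

(b) Without a violation, the raised cost of $x'$ is at most $z^*+3g/n^7$. That is,
$$\operatorname{gap}(x')+\sum_{j\notin R}\sigma_jx_j'\le3g/n^7 .$$
In particular $y^*\in K(g/2)$. For $h\ge g$ and $y\in Q(h)$ we have $s_j(y)\le(h/g)\sigma_j$, and hence
$$0\le\sum_{j\notin R}x_j'\,s_j(y)\le3h/n^7.$$
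This sum is a constant minus $r^Ty$, which proves the bound on the range.

For $y\in K(g)$, put $h=\max\{g,\operatorname{gap}(y)\}$. Then $\operatorname{gap}(y)\le x'^Ts(y)\le mg+3h/n^7$, so $h\le2mg$. It follows that $\Delta(g)\le6mg/n^7\le g/40$.

(c) Suppose $K(\lambda/n)=\emptyset$. Then $x_j's_j(y^*)>\lambda/n$ for some $j\in F$. By (7), $x_j'\rho_j(g^+)>n^{10}$, while (5) gives $x_j'\rho_j(g_0)\le2$. So $G_j\ge n^9$ and $j$ is deleted. A quiet step must therefore satisfy the other alternative of Lemma 3(ii). ∎

**Lemma 5.** *A phase that has so far deleted $d$ columns has made at most $17(m+d)$ quiet steps.*

**Proof.** Since $17(m+d)<n^2$, it suffices to prove the bound while there have been at most $n^2$ quiet steps.

In a quiet step put $h=2m\lambda$. By Lemmas 3(i) and 4(c), there are $y,\hat y\in Q(h)$ such that $u=(y-\hat y)/h$ has $r^Tu\ge n^{-4}$. Define
$$v=\Big(b^Tu,\ \big(a_j^Tu/\rho_j(g_0)\big)_{j\in R}\Big).$$
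Coordinates with $\rho_j(g_0)=0$ are omitted, since $a_j^Tu=0$ for them. We have $|b^Tu|\le1$ and $|a_j^Tu|\le\rho_j(h)\le\rho_j(g^+)$. As nothing was deleted, every entry of $v$ is at most $n^9$ in absolute value.

Let
$$H=I+n^{12}\sum vv^T,$$
where the sum is over the quiet steps so far and the coordinates of deleted columns are dropped. Each $v$ depends linearly on $u\in\mathbb R^m$, so $H-I$ has rank at most $m$. Its trace is at most $(n+1)n^{32}$. Hence the eigenvalues and diagonal entries of $H$ are at most $n^{34}$, and
$$\det H\le n^{34m}.$$
Dropping a coordinate divides the determinant of a positive definite matrix by at most the corresponding diagonal entry, here by at most $n^{34}$.

Consider a new quiet step, and put $\xi=\big(1,(-x_j'\rho_j(g_0))_{j\in R}\big)$. By (5), $\|\xi\|^2\le1+4m$. For the new pair $(u,v)$ and for every earlier pair, $\xi^Tv=r^Tu$, where $r$ belongs to the new step.

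The value $h$ of each earlier step is at least the present scale. Lemma 4(b) therefore gives $|\xi^Tv|\le3/n^7$ for every earlier $v$. So, before the update, $\xi^TH\xi\le10+4m\le n^2$. By the Cauchy–Schwarz inequality, the update multiplies $\det H$ by
$$1+n^{12}v^TH^{-1}v\ \ge\ n^{12}\frac{(\xi^Tv)^2}{\xi^TH\xi}\ \ge\ n^2 .$$
After $t$ quiet steps and $d$ deletions we thus have $n^{2t-34d}\le n^{34m}$. ∎

### 2.5. Choosing the Columns

The *deterministic rule* starts every phase with all columns in $R$ and continues until a violation.

The *randomized rule* keeps weights $\pi_j$, initially $1/n$, and puts each $j$ in $R$ independently with probability $\pi_j$. Let $M=8m\log_2n$. A phase ends at a violation, or as soon as at least $M$ columns have been deleted. After a violation, the weights in $V$ are doubled, up to a maximum of 1. Then, after every phase, each weight with $\hat G_j\ge n^3$ is reset to $1/n$.

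**Lemma 6.** *The deterministic rule takes $O(mn)$ steps. The randomized rule takes an expected $O(m^2\log^2n)$ steps.*

**Proof.** A witness is one of the at most $m$ columns in the support of $x^*$. Once $j$ has been a witness, $x_j^*\rho_j(g)$ stays in $[n^{-10},1]$ and never decreases.

Under the deterministic rule, a witness was deleted during its phase, so $G_j\ge n^5$. A column can therefore be a witness at most three times. There are $O(m)$ phases, each with $O(n)$ steps by Lemma 5.

Under the randomized rule, Lemma 5 allows $O(M)$ steps per phase. We must show that the expected number of phases is $O(m\log n)$.

*Phases with a violation.* A reset implies $G_j\ge n$. So a column is reset in at most ten phases after the one in which it is first a witness. If a witness was sampled, it was deleted and is reset. If it was not sampled, its weight was below 1 and is doubled, which can happen at most $\log_2n$ times between resets. Hence there are always $O(m\log n)$ violations.

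*The other phases.* If $M>n$ there are none, apart from the last phase, so assume $M\le n$. Condition on the history at the start of a phase. Let $R_0$ be the sample, and let $\pi(S)$ denote the weight of a set $S$. We define two unlucky events.

The first is that some set $S=\{j:s_j(y)<0\}$, with $y\in\mathbb R^m$, has $\pi(S)\ge2M$ and $|S\cap R_0|<M$. An arrangement of $n$ hyperplanes gives at most $(n+1)^m$ such sets. By the Chernoff bound, the probability is at most $(n+1)^me^{-M/4}\le1/n$.

For the second, note that the sets
$$E(g)=\{j:\rho_j(g)\ge n^5\rho_j(g_0)>0\},\qquad g\le g_0,$$
form a chain that does not depend on the sample. Let $E$ be its largest member with $\pi(E)\le M/2$. The second event is $|E\cap R_0|\ge M$. Its probability is at most $e^{-M/6}\le1/n$.

Suppose neither event occurs. At a violation, $V\cap R_0$ contains only deleted columns, so $\pi(V)<2M$. The total weight then rises by less than $2M$.

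If instead the phase ends with at least $M$ deletions, those columns lie in $E(g)\cap R_0$. Thus $E(g)$ strictly contains $E$, and $\pi(E(g))>M/2$. Every member of $E(g)$ has $\hat G_j\ge n^3$ and is reset. The total weight falls by at least $M/2-1$.

The total weight starts at 1 and stays in $[1,n]$. An unlucky phase exceeds the bounds just given by at most $2n$, which adds at most 4 to the expected change in each phase. Let $N$ count the phases that end by deletions among any fixed number of initial phases. Summing the expected changes gives
$$(M/2-5)\,\mathbb E N\le(2M+4)\cdot O(m\log n).$$
Hence $\mathbb EN=O(m\log n)$, however many phases are considered. ∎

Each step uses $\tilde O(m)$ calls and $\tilde O(m^2n)$ further time.

Number lengths do not accumulate. The scale and the estimates are recomputed from a basic solution of $Ax=b$, whose length is polynomial in that of the input. Each repetition in Lemma 2, and each use of Lemma 3, also starts from such a solution. The other numbers come from a bounded number of successive strongly polynomial computations, or from functions of walks with $O(m)$ arcs and their crossing points.

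### 2.6. Arbitrary Signs

It remains to reduce a general instance to boxed ones.

We first make the system monotone, following Hochbaum (2004). Introduce vectors $y^+$ and $y^-$, meant to equal $y$ and $-y$, with objective $b^T(y^+-y^-)/2$. If $\alpha\beta\le0$, replace $\alpha y_u+\beta y_v\le c_j$ by
$$\alpha y_u^++\beta y_v^+\le c_j,\qquad-\alpha y_u^--\beta y_v^-\le c_j.$$
If $\alpha\beta>0$, replace it by
$$\alpha y_u^+-\beta y_v^-\le c_j,\qquad-\alpha y_u^-+\beta y_v^+\le c_j.$$
The maps $y\mapsto(y,-y)$ and $(y^+,y^-)\mapsto(y^+-y^-)/2$ preserve feasibility and value. Adding the two copies of each primal variable gives a solution of **P** with the same cost. So we may assume that the system is monotone.

The algorithm of Hochbaum and Naor finds a feasible $y^0$ for **D**, or shows that none exists, in $O(m^2n\log n)$ time. Next solve the boxed problem
$$\max\{b^Ty:\ A^Ty\le0,\ \|y\|_\infty\le1\}.$$
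If its value is positive, **P** is infeasible. Otherwise its primal solution does not use the columns of the bounds, and so gives a feasible $x^0$ for **P**.

Suppose both problems are feasible. Apply Lemma 1(c) to
$$\{z:\ A^Tz\le0,\ \ a_j^Tz=0\ (j\in\operatorname{supp}x^0),\ \ \|z\|_\infty\le1\}.$$
This identifies the set $J\supseteq\operatorname{supp}x^0$ of columns with $a_j^Tz=0$ throughout. The sum $\hat z$ of the points found has $a_j^T\hat z=0$ on $J$, $a_j^T\hat z<0$ outside $J$, and $b^T\hat z=0$.

Keep only the columns in $J$, and then delete dependent rows. All optimal solutions of the reduced dual lie in
$$\{y:\ s_j(y)\ge0,\ \ x_j^0s_j(y)\le x^{0T}s(y^0)\ \text{ for all }j\in J\}.$$
This set is bounded. Indeed, let $z$ be a recession direction, extended by zeros. For large $t$, a positive multiple of $z+t\hat z$ lies in the polytope that defined $J$. So $a_j^Tz=0$ on $J$, and $z=0$ because the rows are independent.

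One call now gives a box that contains this set in its interior. Add that box and solve the boxed problem. By complementary slackness, the primal solution does not use the new columns. Extend both solutions by zeros, and add to the dual solution a multiple of $\hat z$ large enough to satisfy the inequalities outside $J$. The resulting pair is feasible and has equal values.

The reduction uses two boxed problems and $\tilde O(m^2n)$ further time. Together with Lemma 6 and the bounds on a call in Section 1, it establishes our main result.

**Theorem 1.** *Let $A$ have at most two nonzero entries in each column, and let $b$ and $c$ be arbitrary. A Las Vegas strongly polynomial algorithm finds optimal solutions to **P** and **D**, or determines which of them is infeasible, using an expected $\tilde O(m^3)$ calls and $\tilde O(m^4n)$ further time. Its total expected time is*
$$\tilde O(m^4n+m^{9/2}n^{3/4}).$$
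*A deterministic version takes $\tilde O(m^4n^2)$ time.*

A boxed problem has a greatest optimal dual solution, namely the greatest element of $K_x(0)$ for an optimal $x$. It is the unique lexicographic maximizer of $(b^Ty,\sum_iy_i)$. Clarkson's iterative method therefore applies. It solves an expected $O(m\log n)$ subproblems, each consisting of the box and $O(m^2)$ other inequalities, and scans all the inequalities after each. By Theorem 1, a subproblem takes expected time $\tilde O(m^6)$.

**Corollary.** *The greatest optimal dual solution of a boxed problem, and an optimal primal solution, can be found in expected time $\tilde O(mn+m^7)$. Any instance of Theorem 1 can be solved in expected time $\tilde O(m^2n+m^7)$.*

### 2.7. Few Supplies and Demands

Now let $b$ have $k\ge1$ nonzero entries, where $k=O(m^{1/3})$. The reduction of Section 2.6 at most doubles $k$, so we may assume that the problem is boxed. Let $S$ be the support of $b$. We solve the problem in the variables of $S$ alone.

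For $i\in S$ and $t\in[y_i^{\min},y_i^{\max}]$, let $\varphi^i(t)$ be the greatest element of $Q\cap\{y_i\le t\}$. Its $i$th coordinate is $t$, and each coordinate is concave and piecewise linear in $t$. A vector $(y_i)_{i\in S}$ within these intervals extends to a point of $Q$ exactly when
$$y_v\le\varphi_v^i(y_i)\qquad\text{for all }i,v\in S. \tag{8}$$
Necessity is clear. For sufficiency, take the componentwise minimum of the points $\varphi^i(y_i)$.

To compute $\varphi^i(t)$, start from $y^{\max}$, set $y_i=t$, and make $m$ passes of $y_u\leftarrow\min\{y_u,f(y_v)\}$ over the arcs, using the values of the previous pass. The iterates never fall below $\varphi^i(t)$. By Proposition 1, a path tight at $\varphi^i(t)$ leads from each node to a tight upper bound or to a tight cycle of gain less than 1. At the end of that path the starting value is already correct, so $m$ passes suffice. The same computation at $t\pm\epsilon$, with $\epsilon$ infinitesimal, gives the one-sided tangents.

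Call an interval of values of $t$ *final* if the results of all passes are affine on it. To *split* any other interval, find the first pass whose results are not affine, and divide at the median of their $O(n)$ breakpoints. This takes $\tilde O(mn)$ time. After $O(m\log n)$ nested splits, an interval is final.

Keep a partition of each interval $[y_i^{\min},y_i^{\max}]$, initially trivial, and repeat the following *round*.

1. Relax (8) by replacing each $\varphi_v^i$ by its one-sided tangents at the division points for $i$, including the two ends. Find the greatest optimal solution $\hat y$ of this boxed problem.
2. If $\hat y$ satisfies (8), stop. Otherwise, for each $i$, split the nonfinal interval that has $\hat y_i$ in its interior, if there is one.

**Lemma 7.** *There are $O(km\log n)$ rounds.*

**Proof.** Let $y^*$ now be the greatest optimal solution subject to (8). Suppose that $\hat y$ satisfies the inequalities given by all one-sided tangents at the points $y_i^*$. Then $y^*+\epsilon(\hat y-y^*)$ satisfies (8) for small $\epsilon>0$. Since $b^T\hat y\ge b^Ty^*$, the two values are equal and $\hat y\le y^*$. But $y^*$ is then optimal for the relaxation, so $\hat y\ge y^*$, and the algorithm stops.

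In any other round, $\hat y$ therefore violates a tangent of some $\varphi_v^i$ at $y_i^*$. No division point lies weakly between $y_i^*$ and $\hat y_i$, since by concavity a tangent at that point would also be violated. So both numbers lie in the interior of one interval. That interval is not final, or the violated tangent would belong to the relaxation. Thus the interval containing $y_i^*$ is split. This happens $O(m\log n)$ times for each $i$. ∎

The relaxations have $k$ variables and $\tilde O(k^3m)$ inequalities. By the Corollary, each is solved in expected time $\tilde O(k^4m+k^7)=\tilde O(kmn)$. The rest of a round also takes $\tilde O(kmn)$ time. Division points are crossing points of functions of short walks, or coordinates of $y^{\min}$ and $y^{\max}$, so their lengths are polynomial.

The last $\hat y$ extends to an optimal solution of **D**. Every inequality of the relaxation comes from a walk, or from a bound that Proposition 1 represents. Substituting these representations into a basic optimal primal solution of the last relaxation solves **P**. This gives our second result.

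**Theorem 2.** *Let $A$ have at most two nonzero entries in each column, and let $b$ have $k$ nonzero entries of arbitrary signs, where $1\le k\le m^{1/3}$. A Las Vegas strongly polynomial algorithm finds optimal solutions to **P** and **D**, or determines which of them is infeasible, in expected time $\tilde O(k^2m^2n)$.*

## 3. REMARKS

The advantage of Theorem 1 over the interior point bound grows with $n/m$. When $n=O(m)$, both have exponent $21/4$, although ours needs no fast matrix multiplication. In that range we improve the exponent only under the hypothesis of Theorem 2. Upper bounds on individual flows add one row each, so problems with a capacity on every arc fall in this range. On the original class of Adler and Cosares, the special-purpose methods of Section 1.2 remain faster.

Section 2.4 and Section 2.5 use the sparsity of $A$ only through their subroutines. The bound of $O(m^2\log^2n)$ expected steps may therefore be useful for other classes in which a long step can be computed quickly.

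Each step spends $\tilde O(m)$ calls on parameterized searching and as many on circuit canceling. If a whole step could be carried out in $\tilde O(mn)$ time, the general problem would be solvable in expected time $\tilde O(m^3n)$, matching up to logarithms the bound that Adler and Cosares obtained for their special class. We do not know whether this is possible.
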